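# The Random Forest Dilemma for Marginal Split Rules: Sparsity Lower Bounds and an Exact Trade-Off Between Rates

Claude

*Autonomous unpublished manuscript*

***Abstract*—Bernoulli random forests mix greedy and random splits in order to combine good performance on simple problems with a guarantee on all problems. This paper studies how far any design of this kind can go. We consider Lipschitz regression with bounded responses and a fixed number $D\ge3$ of uniform features. We allow every forest that averages trees of expected depth $n^{o(1)}$ whose splits are chosen from one-dimensional marginals of the data. Such forests do not adapt to sparsity in the minimax sense. Over functions of only two unknown features, the best risk exponent of an honest forest is $2/(D+2)$, the same as without sparsity, although the minimax exponent is $1/2$. Without honesty, which admits Breiman's forest with any depth limit $n^{o(1)}$, the exponent is at most $2/D$. For honest forests, we also determine exactly which pairs of exponents can be attained together on univariate functions and on all functions, both with and without pruning. Neither region contains the pair of minimax exponents. In particular, an unpruned honest forest of this kind that is rate-optimal on univariate functions has no polynomial worst-case rate.**

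***Index Terms*—Lower bounds, minimax rates, random forests (RFs), regression, sparsity.**

## I. Introduction

A random forest (RF) averages decision trees whose splits are chosen greedily, one feature at a time [1]. Greedy splitting is credited with the ability of RFs to ignore irrelevant features. It also makes guarantees difficult, because an interaction may be invisible in each single feature.

Wang *et al.* [2] described this tension as a dilemma between consistency and empirical performance. Their Bernoulli RF (BRF) uses two coins to decide whether the splitting feature and the splitting point are random or greedy. It is also *honest*: the responses that shape a tree are not used in its leaves. Many other mixtures of exploration and greed are possible. Can one of them keep the speed of greedy trees on sparse problems together with the best guarantee on all problems?

We answer this question in terms of convergence rates for a class that we call *marginal forests*. Their splits may be arbitrary functions of the one-dimensional marginals seen along the current branch. A forest has exponent $\alpha$ on a class of problems if its worst-case squared risk is at most $n^{-\alpha+o(1)}$. Throughout, the $D\ge3$ features are uniform, $D$ is fixed, the responses are bounded, the regression function is Lipschitz, and the expected tree depth is $n^{o(1)}$.

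The **contributions** are as follows.

1) *Sparsity does not help beyond one feature* (Theorem 1). On functions of two unknown features, honest marginal forests have exponent at most $2/(D+2)$, and this is attained. Without honesty the exponent is at most $2/D$, which is below the minimax value $1/2$ when $D\ge5$. Both bounds allow pruning and any number of trees.

2) *The dilemma has an exact frontier* (Theorem 2). Let $\alpha\ge\beta\ge0$ be exponents on univariate functions and on all functions, respectively. Unpruned honest marginal forests attain $(\alpha,\beta)$ if and only if
$$\beta\le\frac{2}{D+2},\qquad 3\alpha+(D-2)\beta\le2 .$$

3) *Pruning enlarges the region but does not remove the dilemma* (Theorem 2). It adds exactly the pairs with $\alpha\le2/3$ and $\alpha+(D+1)\beta\le2$.

**TABLE I. Endpoints of the frontier**

| Estimators | Best $\beta$ when $\alpha=\frac23$ | Best $\alpha$ when $\beta=\frac2{D+2}$ |
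|---|---|---|
| Unrestricted | $\frac{2}{D+2}$ | $\frac23$ |
| Honest marginal, pruning allowed | $\frac{4}{3(D+1)}$ | $\frac{8}{3(D+2)}$ |
| Honest marginal, unpruned | $0$ | $\frac{8}{3(D+2)}$ |

The lower bounds rest on one construction. A checkerboard has flat marginals, but a cut through one of its squares exposes it. We therefore use narrow squares, separated by empty gaps and placed at a random offset. A branch with few cuts is unlikely to cut any square. To find the pattern, a tree must narrow one of the two relevant features to the spacing of the squares. Since it does not know which two they are, it must narrow almost every feature, and it pays for this in variance.

Section II reviews related work, and Section III defines marginal forests. Section IV proves the sparsity bounds, and Section V derives the frontier. Section VI discusses the scope of the results, and Section VII concludes.

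## II. Related Work

### A. Guarantees for Random Forests

Consistency of simplified forests was studied in [2]–[5]. Biau [4] obtained a rate that depends only on the number of relevant features, assuming that the splitting probabilities concentrate on those features. For greedy splits, guarantees are known under additivity [6], [7] and under a sufficient impurity decrease condition [8]. Mondrian forests are minimax optimal without sparsity [9]. Globally optimized trees adapt to sparsity [10], so the tree representation itself is not an obstacle.

### B. Limitations of Random Forests

Checkerboard obstructions to greedy splitting appear in [3]. Lin and Jeon [11] bounded the variance of nonadaptive forests in terms of leaf size, and we use their geometric idea. Other negative results concern single trees on additive models [12], pointwise errors [13], and forests with a fixed node size [14].

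The closest work is by Tan, Klusowski, and Balasubramanian [15]. They considered greedy rules based on marginals and, by a coupling with random splits, proved that certain sparse functions of $D$ *binary* features require $\exp(\Omega(D))$ samples. That obstruction disappears when $D$ is fixed and $n$ grows. Our results concern continuous features in fixed dimension, allow memory along a branch, and give matching exponents for honest forests.

Our comparison of likelihoods involves a mixture over permutations. Han and Niles-Weed [16] controlled such mixtures through elementary symmetric polynomials; see also [17]. We prove the bound that we need.

## III. Marginal Random Forests

Let $\mathcal P_s$ be the set of laws of $(X,Y)$ such that $X$ is uniform on $[0,1]^D$, $Y\in[0,1]$, and $f(x)=\mathbb E[Y\mid X=x]$ is $1$-Lipschitz for the maximum norm and depends on at most $s$ features. Given $n$ independent observations $(X_i,Y_i)$, the risk of $\hat f$ is
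$$R(P)=\mathbb E\int(\hat f(x)-f(x))^2\,dx .$$
The minimax exponent on $\mathcal P_s$ is $2/(s+2)$ [18], [19]. We write $|A|$ for Lebesgue measure and $\operatorname{osc}f=\max f-\min f$.

### A. Use of the Training Data

Each tree has a random seed, and the seeds are jointly independent of the data. The seed gives observation $i$ a *structure weight* $\omega_i\in\{0,1,2,\dots\}$ and an *estimation weight* $\omega_i'\ge0$. We assume
$$\mathbb P(\max_i\omega_i>\log n)\le1/n,$$
which holds for subsampling and, for large $n$, for the bootstrap. The tree is *honest* if always $\omega_i\omega_i'=0$ for all $i$. Its *side information* consists of its seed and the feature vectors of all points with $\omega_i=0$.

### B. Tree Construction

Cells are axis-parallel boxes. The *profile* of a cell $A$ consists of $D$ unordered lists
$$V_j(A)=\{(X_{ij},Y_i,\omega_i):X_i\in A,\ \omega_i>0\},\qquad j=1,\dots,D .$$
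It does not record which entries of different lists come from the same point.

The tree starts from $[0,1]^D$. At each cell it either stops or cuts one feature at one threshold. The decision is any measurable function of the side information, the cell and its ancestors, and their profiles. This produces the *grown tree*, whose final cells are called *terminal*.

A *pruned* tree is obtained by collapsing some subtrees of the grown tree. This choice may use the side information and the entire structure sample. The *leaves* are the final cells after any pruning.

### C. Prediction

Every leaf must have positive total estimation weight. A tree predicts the $\omega'$-weighted mean response in the leaf $L(x)$ containing $x$. The forest $\hat f$ is the average of any number of trees. It is honest if all its trees are.

Below, "the tree" means a uniformly chosen tree of the forest. Its *path* $A_0\supset\dots\supset A_N$ is the branch of the grown tree followed by an independent uniform point $X^*$.

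*Definition 1:* A forest as above is a *marginal forest with depth parameter $K\ge1$* if $\mathbb EN\le K$ under every law in $\mathcal P_D$. It is *symmetric* if, whenever $Y$ is independent of $X$, the law of the path is invariant under permutations of the features.

### D. Examples

Every impurity criterion for a single cut is a function of the profile. Thus Breiman's forest [1] and extremely randomized trees [20], with depth limit $K$, are marginal forests. The regular double-sample trees of [21] with CART splits are honest examples with $K=O(\log n)$.

BRF is an honest marginal forest, since its leaf-size test uses only side information. With probability $p_1p_2$, it cuts one feature at a uniform position. Such a cut multiplies the expected volume of the cell of $X^*$ by $2/3$. Apart from stopping, the cells do not depend on the estimation sample, and each must contain an estimation point. Hence $\mathbb P(N\ge t)\le n(1-p_1p_2/3)^t$, and $K=O(\log n/(p_1p_2))$.

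## IV. Proof That Sparsity Does Not Help

We first state three lemmas, which are proved in Appendices A–C. Throughout, $n$ is larger than a constant depending on $D$.

### A. Preliminaries

For $\lambda,\rho\in(0,1]$, let $\psi_{\lambda,\rho}$ be the following $\lambda$-periodic function. It interpolates linearly the values $0,1,1,0,-1,-1,0$ at the points
$$\rho\lambda\cdot\left(0,\tfrac18,\tfrac38,\tfrac12,\tfrac58,\tfrac78,1\right),$$
and it vanishes on $[\rho\lambda,\lambda]$. Its Lipschitz constant is $8/(\rho\lambda)$.

For $\theta\in[0,\lambda)$, put $\psi_\theta(t)=\psi_{\lambda,\rho}(t-\theta)$. The open intervals $\theta+m\lambda+(0,\rho\lambda)$, $m\in\mathbb Z$, are its *bumps*. It is antisymmetric about the midpoint of each bump.

Call an interval $I$ *wide* if $|I|\ge\lambda$. The measures of $I\cap\{\psi_\theta=1\}$ and $I\cap\{\psi_\theta=-1\}$ lie between $\lfloor|I|/\lambda\rfloor\rho\lambda/4$ and $\lceil|I|/\lambda\rceil\rho\lambda/4$. This gives the following fact.

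**(W)** For wide $I$, both measures lie in $[\rho|I|/8,\ \rho|I|/2]$, and they differ by a factor of at most $2$.

Fix a pair of features $J=\{j,k\}$ and put $\eta=\rho\lambda/32$. We compare a base law $P_0$, with regression function $g$, to laws $P_\theta$ with regression functions
$$f_\theta(x)=g(x)+\eta\,\psi_\theta(x_j)\psi_\theta(x_k).\tag{1}$$
The subscript in $P_0$ always denotes the base law. There are two settings.

- **(H)** $Y\in\{0,1\}$. The function $g$ is $\frac12$-Lipschitz, satisfies $|g-\frac12|\le\frac1{16}$, and depends on at most one feature, which is outside $J$.
- **(N)** $Y\in\{\frac12-\eta,\frac12+\eta\}$ and $g\equiv\frac12$.

In both settings $P_\theta\in\mathcal P_3$, and $P_\theta\in\mathcal P_2$ if $g$ is constant. The first lemma says that a typical branch does not notice the perturbation.

*Lemma 1:* For every marginal forest with depth parameter $K$, in either setting, there is a measurable function $\zeta\ge0$ such that
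$$P_\theta(F)\ge P_0(F)-\zeta(\theta)$$
for every event $F$ determined by the path. Moreover, with $C$ depending only on $D$,
$$\frac1\lambda\int_0^\lambda\zeta(\theta)\,d\theta\le C\rho K\log^2n+\frac2n .$$

The second lemma identifies leaves whose errors cannot be removed by averaging. For a nonconstant regression function $f$, put $\Delta=\operatorname{osc}f$. Let $U^+,U^-$ be disjoint sets with
$$f\ge\max f-\delta\ \text{ on }U^+,\qquad f\le\min f+\delta\ \text{ on }U^-,\qquad |U^-|\le2|U^+|.$$
Fix $v\ge n^{-2}$. A leaf $L$ is *mixed* if $|L\cap U^-|\ge|L\cap U^+|/2$, and *small* if $|L|\le v$.

*Lemma 2:* For each $q\in(0,1]$ there is $c=c(q,D)>0$ with the following property. Suppose that $\delta\le c\Delta$ and that one of the following conditions holds:

1) the forest is honest, $Y\in\{0,1\}$, $\frac14\le f\le\frac34$, and $nv\Delta^2\log^Dn\le c$;

2) $\min f\le Y\le\max f$ almost surely, and $nv\log^Dn\le c$.

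If the part of $U^+$ covered by mixed or small leaves has expected volume at least $q|U^+|$, then the risk is at least $c|U^+|\Delta^2$.

*Definition 2:* A cell of the grown tree is a *$(J,v)$-trap* if both of its sides in $J$ are wide, and either it is terminal or the product of its other $D-2$ side lengths is at most $v/\lambda^2$.

Inside a trap, the perturbation (1) can be resolved only by small leaves. This leads to the third lemma.

*Lemma 3:* For each $q\in(0,1]$ there is $c=c(q,D)>0$ with the following property. Let $v\ge n^{-2}$. Suppose that the path contains a $(J,v)$-trap with $P_0$-probability at least $q$, and that $\zeta(\theta)\le q/2$. Assume one of the following:

1) setting (H), an honest forest, $\operatorname{osc}g\le c\eta$, and $nv\eta^2\log^Dn\le c$;

2) setting (N) and $nv\log^Dn\le c$.

Then $R(P_\theta)\ge c\rho^2\eta^2$.

### B. Proof of the Sparsity Theorem

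*Theorem 1:* Let $D\ge3$. There are $c>0$ and $n_0$, depending only on $D$, such that the following holds for $n\ge n_0$. Consider marginal forests with depth parameter $K$, pruned or not.

(a) Every honest forest satisfies
$$\sup_{P\in\mathcal P_2}R(P)\ge\frac{c\,n^{-2/(D+2)}}{K^4\log^{5D}n}.$$

(b) Every forest, honest or not, satisfies
$$\sup_{P\in\mathcal P_2}R(P)\ge\frac{c\,n^{-2/D}}{K^4\log^{5D}n}.$$

(c) Given any $G\le\sqrt n$ symmetric forests, there is a single law in $\mathcal P_2$ on which all of them have risk at least the bound in (b), with $K$ replaced by $GK$. If all are honest, the same holds for the bound in (a).

*Proof:* Take $g\equiv\frac12$ and $v=\lambda^D$.

Along any path, the number of wide sides starts at $D$ and falls by at most one per cut. If it reaches two, that cell is a trap for its two wide features. Otherwise, the terminal cell is a trap for any two of its wide features. Hence there is a pair $J$ such that the path contains a $(J,v)$-trap with $P_0$-probability at least $q=\binom D2^{-1}$. For a symmetric forest, every pair has this property.

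Set $G=1$ in (a) and (b), and choose
$$\rho=\frac{c_1}{GK\log^Dn}$$
with a small constant $c_1=c_1(D)$. By Lemma 1, the sum of the $G$ functions $\zeta$ has average at most $Cc_1+2/\sqrt n\le q/2$. Thus one value of $\theta$ satisfies $\zeta(\theta)\le q/2$ for all $G$ forests.

For honest forests, use setting (H) with $\lambda=n^{-1/(D+2)}$. Then
$$nv\eta^2\log^Dn\le\rho^2\log^Dn\le c_1^2 .$$
For general forests, use setting (N) with $\lambda=c_1n^{-1/D}/\log n$. Then $nv\log^Dn=c_1^D$.

In both cases $v\ge n^{-2}$ for large $n$. Lemma 3 shows that $R(P_\theta)$ is at least a constant times $\rho^4\lambda^2$ for each forest. Substituting $\rho$ and $\lambda$ proves all three statements. □

Part (c) applies, for example, to BRF with symmetric tie-breaking over a grid of $n^{o(1)}$ values of its coin probabilities, leaf size, and partition ratio, provided $p_1p_2\ge n^{-o(1)}$. Even the grid point with the smallest true risk has exponent at most $2/(D+2)$.

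## V. Extension to the Exact Trade-Off

Marginal rules can adapt to a single relevant feature. We now determine what this adaptation costs.

*Definition 3:* A pair $(\alpha,\beta)$ is *attainable* if some sequence of honest marginal forests with $K=n^{o(1)}$ satisfies
$$\sup_{P\in\mathcal P_1}R(P)\le n^{-\alpha+o(1)},\qquad\sup_{P\in\mathcal P_D}R(P)\le n^{-\beta+o(1)}.$$

Since $\mathcal P_1\subset\mathcal P_D$, it suffices to consider $0\le\beta\le\alpha$.

*Theorem 2:* Let $D\ge3$ and $0\le\beta\le\alpha$.

(a) Without pruning, $(\alpha,\beta)$ is attainable if and only if
$$\beta\le\frac2{D+2}\quad\text{and}\quad3\alpha+(D-2)\beta\le2.\tag{2}$$

(b) With pruning allowed, it is attainable if and only if it satisfies (2) or
$$\alpha\le\frac23\quad\text{and}\quad\alpha+(D+1)\beta\le2.\tag{3}$$

Every attainable pair is attained by a single tree of depth at most $\log_2n$, with risks $O(n^{-\alpha}\log n)$ and $O(n^{-\beta}\log n)$.

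### A. Proof of Necessity

Let $(\alpha,\beta)$ be attainable. Theorem 1 gives $\beta\le2/(D+2)$.

For $\mu=n^{-a}$ with $0<a<1$, consider the law in $\mathcal P_1$ with $Y\in\{0,1\}$ and regression function
$$g(x)=\frac12+\frac\mu{16}\,\psi_{\mu,1}(x_1).$$
Let $U^+$ and $U^-$ be the sets where $g$ attains its maximum and minimum. Then $\delta=0$, $\Delta=\mu/8$, and $|U^+|\ge1/8$. By (W), applied with period $\mu$, every leaf whose first side has length at least $\mu$ is mixed.

With $v=\mu$, every leaf is therefore mixed or small. If $a>1/3$, Lemma 2 gives a risk of at least a constant times $n^{-2a}$. Hence $\alpha\le2/3$.

Now suppose that $3\alpha+(D-2)\beta>2$, which forces $\beta>0$. If pruning is allowed, suppose also that $\alpha+(D+1)\beta>2$. We derive a contradiction.

Choose $0<b<a$ with $2a<\alpha$, $2b<\beta$, and
$$3a+(D-2)b>1 .$$
In the pruned case, require also $a+(D+1)b>1$. Choose $\gamma>0$ with $b+\gamma<a$ and $2b+4\gamma<\beta$. Put
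$$\mu=n^{-a},\qquad\lambda=n^{-b},\qquad\rho=n^{-\gamma}.$$
Use the law with regression function $g$ as $P_0$ in setting (H). Note that $\operatorname{osc}g=o(\eta)$.

*Step 1: Accuracy on $g$ forces the tree to leave two features unexplored.* Apply Lemma 2 to $P_0$ with $v=\mu\lambda^{D-2}$ and $q=1/2$. Its first condition holds because $3a+(D-2)b>1$. Since $R(P_0)=o(\mu^2)$, mixed or small leaves cover less than half of $U^+$ in expectation, for large $n$.

Consequently, with $P_0$-probability at least $1/16$, the leaf $L(X^*)$ has first side shorter than $\mu$ and volume larger than $\mu\lambda^{D-2}$. Such a leaf has at least two wide sides among the features $2,\dots,D$.

*Step 2: The path contains a trap.* Without pruning, this leaf is terminal. It is therefore a $(J,v')$-trap with $v'=n^{-2}$, for some pair $J\subset\{2,\dots,D\}$.

With pruning, follow the grown path downward from this leaf. If the number of wide sides among $2,\dots,D$ equals two at some cell, the other sides of that cell have product at most $\mu\lambda^{D-3}$. Otherwise, the terminal cell has more than two such wide sides. In either case, the path contains a $(J,v')$-trap with $v'=\mu\lambda^{D-1}\ge n^{-2}$, for some $J\subset\{2,\dots,D\}$.

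In both cases, one fixed pair $J$ has a trap with $P_0$-probability at least $q=\frac1{16}\binom{D-1}2^{-1}$. Also $nv'\eta^2\log^Dn\to0$. In the pruned case, this follows from $a+(D+1)b>1$.

*Step 3: A perturbation on $J$ is missed.* Since $\rho K\log^2n\to0$, Lemma 1 provides $\theta$ with $\zeta(\theta)\le q/2$. By Lemma 3,
$$R(P_\theta)\ge c\rho^2\eta^2=c'n^{-2b-4\gamma}.$$
As $P_\theta\in\mathcal P_3\subset\mathcal P_D$ and $2b+4\gamma<\beta$, this contradicts attainability. □

### B. Algorithms Attaining the Frontier

Divide the data into structure and estimation halves. Let $\mu\le\lambda$ be the smallest powers of $1/2$ that are at least $n^{-\alpha/2}$ and $n^{-\beta/2}$, respectively. Put $t=C_0\sqrt{\log n}\ge1$, where $C_0=C_0(D)$ is fixed below.

To *refine* a feature to a given width means to halve its side repeatedly until that width is reached. Let $r_j(A,\nu)$ be the range of the structure means over the boxes that would result from refining feature $j$ of $A$ to width $\nu$. Empty means are set to zero. This statistic is a function of the profile of $A$.

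**Algorithm 1** Explore first, under (2)

1. Choose $j^*$ maximizing $r_j([0,1]^D,\mu)$, and fix any $k^*\ne j^*$.
2. Refine every feature except $k^*$ to width $\lambda$. Call the resulting cells columns.
3. In each column $A$, refine $k^*$ to width $\lambda$ if $r_{k^*}(A,\lambda)>8t\lambda$. Otherwise, refine $j^*$ to width $\mu$.

**Algorithm 2** Exploit first and prune, under (3)

1. Choose $j^*$ as above and refine it to width $\mu$. Call the resulting cells slabs.
2. Refine every other feature to width $\lambda$.
3. Collapse a slab if the structure means of its terminal cells have range at most $8t\lambda$.

Under the respective constraints, all boxes used have volume at least $n^{-1+1/(D+2)}$. If some dyadic box of at least this volume contains no estimation point, both algorithms make no split. This test uses only side information and ensures that all leaves are nonempty.

### C. Proof of Sufficiency

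There are at most $(2n)^D$ dyadic boxes of the above volume. By the Chernoff and Hoeffding inequalities, $C_0$ can be chosen so that the following holds with probability at least $1-1/n$. In each such box $B$, both halves of the data are represented, and both means are within
$$\frac{t}{\sqrt{n|B|}}\tag{4}$$
of the average of $f$ on $B$. We work on this event. Its complement adds at most $1/n$ to the risk.

Both (2) and (3) imply $n\mu^3\ge1$, so (4) is at most $t\mu$ on every slab of width $\mu$. Suppose that $f$ depends on a single feature $l\ne j^*$. Then
$$r_l([0,1]^D,\mu)\le r_{j^*}([0,1]^D,\mu)\le2t\mu .$$
The true slab averages along $l$ thus have range at most $4t\mu$, and $f$ is within $\mu$ of its average on each slab. This proves that, for every law in $\mathcal P_1$,
$$f\text{ depends only on }x_{j^*},\quad\text{or}\quad\operatorname{osc}f\le6t\mu.\tag{5}$$

*Algorithm 1.* By (2), $n\lambda^{D+2}\ge1$ and $n\mu^3\lambda^{D-2}\ge1$. Hence (4) is at most $t\lambda$ on cubes of side $\lambda$, and at most $t\mu$ on the leaves of the second option in line 3.

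On $\mathcal P_1$, (5) shows that every column takes the second option. The error is then at most $7t\mu$ everywhere.

On $\mathcal P_D$, the first option gives error at most $2t\lambda$. If the second option is taken, the true cube averages in that column have range at most $10t\lambda$. Thus $f$ oscillates by at most $12t\lambda$ on the column, and the error is at most $13t\lambda$.

*Algorithm 2.* By (3), $n\mu\lambda^{D+1}\ge1$, so (4) is at most $t\lambda$ on terminal cells.

On $\mathcal P_1$, (5) shows that every slab is collapsed, and the error is at most $7t\mu$.

On $\mathcal P_D$, the error is at most $2t\lambda$ in a slab that is not collapsed. On a collapsed slab, $f$ oscillates by at most $12t\lambda$, and the error is at most $13t\lambda$.

Squaring these bounds gives the stated risks. Each cut halves the volume, so the depth is at most $\log_2n$. □

The pair $\alpha=\beta=2/(D+2)$ satisfies (2). Hence the exponent in Theorem 1(a) is attained.

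## VI. Further Comparison

*Exploration and greed.* The second constraint in (2) can be written as
$$\frac\alpha2+(D-2)\frac\beta2+\alpha\le1 .$$
The three terms pay for resolving the relevant feature, exploring $D-2$ irrelevant features, and keeping enough points in each leaf. Inspecting marginals therefore saves the exploration of exactly one irrelevant feature. No choice of coins or impurity criterion saves more.

*Assumptions in sparse guarantees.* Theorem 1 shows that marginal rules of subpolynomial depth need some further condition to achieve a uniformly dimension-free rate. Examples are the splitting probabilities assumed in [4] and the impurity condition in [8].

*Methods outside the class.* One can build a regular grid on each subset of the features and select among these grids with held-out data. This attains $2/(s+2)$ on every $\mathcal P_s$ simultaneously [19, Chs. 4 and 7]. The selection uses joint information about several features, so the resulting estimator is not a marginal forest. Our bounds also do not cover data-dependent tree weights, boosting, or lookahead splits.

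*Scope.* The lower bounds are minimax statements. The hard function depends on $n$, and a fixed function may be learned faster. The hard laws have two-valued responses, since distinct continuous responses would link the lists of a profile. In Theorem 1(b), the two values approach each other as $n$ grows. Without honesty, we locate the best exponent on $\mathcal P_2$ only within $[2/(D+2),\,2/D]$, and we do not determine the frontier.

## VII. Conclusion

For honest forests of subpolynomial depth that split on marginals, the dilemma that motivated BRF is a real restriction on worst-case rates. Two relevant features are as hard as $D$, and accuracy on one relevant feature must be traded against the general guarantee along an explicit frontier. Pruning changes this frontier but does not reach both minimax rates. The dependence on the ambient dimension persists without honesty, including for Breiman's forest with a subpolynomial depth limit.

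## Appendix A: Proof of Lemma 1

Call $(Y_i,\omega_i)$ the *type* of a structure point. The boxes $A_0\setminus A_1,\dots,A_{N-1}\setminus A_N,A_N$ partition the cube; call them *pieces*. A *group* is a nonempty set of all structure points with a given type in a given piece. In this appendix, $\mathbb E_0$ denotes expectation under $P_0$.

*Step 1: The likelihood ratio.* The path does not depend on the responses of points with $\omega_i=0$. For the structure sample, the likelihood ratio of $P_\theta$ to $P_0$ is
$$\mathcal L=\prod_{i:\,\omega_i>0}(1+c_ia_ib_i),\qquad a_i=\psi_\theta(X_{ij}),\quad b_i=\psi_\theta(X_{ik}).$$
In setting (H), $c_i$ equals $\eta/g(X_i)$ or $-\eta/(1-g(X_i))$, according to the response. In setting (N), $c_i=\pm1$. Thus $|c_i|\le1$, and $c_i$ depends only on $Y_i$ and at most one feature outside $J$.

Condition on the side information, $X^*$, the structure responses, and the root profile. Given the responses, under $P_0$ all coordinates of the structure points are independent. They are identically distributed within each feature and type, and almost surely distinct. The structure sample is therefore uniform on the finite set of assignments of the listed values to points of the corresponding type.

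Given one assignment, permute each feature separately within each group. Every point remains in its piece, because pieces are boxes. The profiles of the pieces, and hence of all cells on the path, are unchanged. By induction along the path, the new assignment has the same path and the same groups.

These permutations therefore partition the assignments into orbits, and the path is constant on each orbit. Averaging $\mathcal L$ over an orbit gives
$$P_\theta(F)=\mathbb E_0\Big[\mathbf 1_F\prod_{\text{groups}}\Lambda\Big].\tag{A.1}$$
For a group of size $m$, expanding the product and averaging over independent permutations gives
$$\Lambda=\sum_{r=0}^m\frac{e_r(c)\,e_r(a)\,e_r(b)}{\binom mr^2}\ge0,\tag{A.2}$$
where $e_r$ is the $r$th elementary symmetric polynomial of the values in the group. Nonnegativity holds because $\Lambda$ is an average of likelihood ratios.

*Step 2: Sums over clean boxes.* Call a box *clean* if no endpoint of its sides $j$ and $k$ lies in a bump. Fix $\theta$. We claim that, with $P_0$-probability at least $1-1/n$,
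$$\Big|\sum a_i\Big|\le\kappa\Big(\sum a_i^2\Big)^{1/2},\qquad\Big|\sum b_i\Big|\le\kappa\Big(\sum b_i^2\Big)^{1/2}\tag{A.3}$$
for the structure points of every type in every clean box. Here $\kappa^2=C_1\log n\ge1$, with $C_1=C_1(D)$.

To prove the first inequality, replace each $X_{ij}$ lying in a bump contained in $[0,1]$ by the midpoint of that bump. This does not change membership in any clean box. Points in other bumps belong to no clean box.

Condition on the seed, the modified points, the responses, and all $|a_i|$. By antisymmetry, the relevant signs of the $a_i$ are independent and symmetric. Boxes cut out at most $(n+1)^{2D}$ subsets of the modified points, and at most $n$ types occur. Hoeffding's inequality bounds each failure probability by $2e^{-\kappa^2/2}$. A union bound, together with the same argument for $b_i$, proves the claim.

*Step 3: One group.* Suppose that a group satisfies (A.3), and put $Q_a=\sum a_i^2$ and $Q_b=\sum b_i^2$. For complex $z$, the inequality $|1+za_i|^2\le\exp(2a_i\operatorname{Re}z+|z|^2a_i^2)$ gives
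$$\Big|\prod_i(1+za_i)\Big|\le\exp\Big(\kappa|z|\sqrt{Q_a}+\frac{|z|^2Q_a}2\Big).$$
For $r\ge1$, Cauchy's estimate on the circle $|z|=\kappa^{-1}\sqrt{r/Q_a}$ yields
$$|e_r(a)|\le\big(e^{3/2}\kappa\sqrt{Q_a/r}\big)^r .$$
This bound is trivial if $Q_a=0$, and the same argument applies to $b$.

We also have $|e_r(c)|\le\binom mr$ and $\binom mr\ge(m/r)^r$. Hence the $r$th term of (A.2) has absolute value at most $\xi^r$, where
$$\xi=\frac{e^3\kappa^2(Q_a+Q_b)}{2m}.$$
It follows that $\Lambda\ge1-2\xi$. For $\xi\le1/2$ this follows by summing the geometric series, and for larger $\xi$ it follows from $\Lambda\ge0$.

*Step 4: Averaging over the offset.* If all pieces are clean and (A.3) holds, then $\prod\Lambda\ge1-2\sum\xi$. By (A.1), we may therefore take
$$\zeta(\theta)=P_0(\text{some piece is not clean})+\frac2n+2\,\mathbb E_0\Big[\mathbf 1\{\max_i\omega_i\le\log n\}\sum_{\text{groups}}\xi\Big].$$

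Under $P_0$, the pieces and groups do not depend on $\theta$. Any fixed number lies in a bump for a fraction $\rho$ of the offsets. The endpoints of the pieces are among $0$, $1$, and the $N$ thresholds. Thus the first term has average at most $\rho(K+2)$.

For the same reason, each $\xi$ has average at most $e^3\kappa^2\rho$. When $\max_i\omega_i\le\log n$, there are at most $2(N+1)\log n$ groups. The last term therefore has average at most $4e^3\kappa^2\rho(K+1)\log n$. □

## Appendix B: Proof of Lemma 2

Either mixed leaves or small leaves cover an expected volume of at least $q|U^+|/2$ in $U^+$.

*Case 1: Mixed leaves.* Under condition 1), let $m(x)$ be the conditional mean of the tree's prediction, given everything except its estimation responses. Under condition 2), let $m(x)$ be the prediction itself. In both cases $m$ is constant on leaves, lies in $[\min f,\max f]$, and satisfies $\mathbb Em(x)=\mathbb E\hat f(x)$.

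For every leaf $L$,
$$\int_{L\cap U^+}(f-m)+\int_{L\cap U^-}(m-f)\ge\Delta\min\{|L\cap U^+|,|L\cap U^-|\}-\delta\,|L\cap(U^+\cup U^-)| .$$
For a mixed leaf, the minimum is at least $|L\cap U^+|/2$. Sum over the leaves, take expectations, and apply the Cauchy–Schwarz inequality. This gives
$$\sqrt{3|U^+|R}\ge\Big(\frac{q\Delta}4-3\delta\Big)|U^+| ,$$
which proves the lemma in this case when $c$ is small.

*Case 2: Small leaves.* Following the idea of [11], define
$$H(x)=\Big\{z\in[0,1]^D:\prod_{l=1}^D|z_l-x_l|\le v\Big\}.$$
Every small leaf containing $x$ is contained in $H(x)$. With $u=1-1/\log n$, Markov's inequality and $v\ge n^{-2}$ give
$$|H(x)|\le v^u\Big(\frac2{1-u}\Big)^D\le h:=e^2v(2\log n)^D .$$
Put $p(x)=\mathbb P(|L(x)|\le v)$, so that $\int_{U^+}p\ge q|U^+|/2$.

Every leaf contains a sample point, and hence $p(x)\le nh$. Under condition 2), this is less than $q/2$ when $c$ is small, so Case 2 cannot occur.

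Assume condition 1). Write $\hat f(x)=\sum_iW_iY_i$, where the weights are nonnegative and sum to one. Put $\varepsilon_i=Y_i-f(X_i)$ and $Z=\sum_iW_i\varepsilon_i$. Then
$$|\hat f(x)-f(x)-Z|\le\Delta .$$

Let $\mathcal X$ be generated by all features and seeds. Put $\bar W_i=\mathbb E[W_i\mid\mathcal X]$ and $\sigma_i^2=\mathbb E[\varepsilon_i^2\mid\mathcal X]\ge3/16$.

In an honest tree, the weight of point $i$ does not depend on $Y_i$: either $i$ is not a structure point, or its weight is zero. Thus, given $\mathcal X$, the variable $\varepsilon_i$ is independent of $W_i$ and the other residuals jointly. It follows that
$$\mathbb E[Z\varepsilon_i\mid\mathcal X]=\bar W_i\sigma_i^2 .$$
This remains true when different trees use different partitions of the data.

Let $N_H$ be the number of sample points in $H(x)$. Bessel's inequality and two applications of the Cauchy–Schwarz inequality give
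$$\mathbb EZ^2\ge\frac3{16}\,\mathbb E\sum_i\bar W_i^2\ge\frac3{16}\,\frac{\big(\mathbb E\sum_{i:X_i\in H(x)}\bar W_i\big)^2}{\mathbb EN_H}\ge\frac{3\,p(x)^2}{16\,nh}.$$
Therefore,
$$\big(\mathbb E(\hat f(x)-f(x))^2\big)^{1/2}\ge\frac{\sqrt3\,p(x)}{4\sqrt{nh}}-\Delta .$$
Integrating over $U^+$ yields
$$\sqrt{|U^+|R}\ge\Big(\frac{\sqrt3\,q}{8\sqrt{nh}}-\Delta\Big)|U^+| .$$
By condition 1), the right side is at least $\Delta|U^+|$ when $c$ is small. □

## Appendix C: Proof of Lemma 3

Put
$$U^\pm=\{x:\psi_\theta(x_j)\psi_\theta(x_k)=\pm1\}.$$
For $f=f_\theta$, we may take $\delta=\operatorname{osc}g$. When $c\le1$, we have $2\eta\le\Delta\le3\eta$. Fact (W) gives three further statements:

1) $\rho^2/32\le|U^+|\le\rho^2/2$ and $|U^-|\le2|U^+|$;

2) a box with both sides in $J$ wide satisfies $|A\cap U^+|\ge\rho^2|A|/32$;

3) a leaf with at least one side in $J$ wide is mixed.

By Lemma 1, the path contains a trap with $P_\theta$-probability at least $q/2$. Since $X^*$ is independent and uniform, the union of the traps has expected volume at least $q/2$.

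Cells of a tree are nested or disjoint, so this union is a disjoint union of maximal traps. By 1) and 2), its intersection with $U^+$ has expected volume at least $q|U^+|/32$.

Let $x$ lie in a trap $A$. If $L(x)\supseteq A$, then $L(x)$ is mixed by 3). Otherwise, $L(x)$ is a proper descendant of $A$, so $A$ is not terminal and its sides outside $J$ have product at most $v/\lambda^2$. In this case, either $L(x)$ has a wide side in $J$ and is mixed, or $|L(x)|\le v$.

Thus every point of every trap lies in a mixed or small leaf. Apply Lemma 2 with $q/32$ in place of $q$, using its first condition in setting (H) and its second in setting (N). For sufficiently small $c$, this gives $R(P_\theta)\ge c\rho^2\eta^2$. □
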